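# On the Limits of Convexity for Bounded Distortion Harmonic Mappings: Holes and Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

Levi and Weber showed that the bounded distortion harmonic mappings of a simply-connected planar domain become a convex set after a change of variables. We show that this cannot be extended to all domains with holes, or to all topological balls in three dimensions, even if the distortion bounds may be loosened by an arbitrary fixed factor. For every $n\ge5$ we construct a planar domain with $n$ holes and nearly isometric conformal mappings of it that can be deformed into one another, but only through large distortion. The least distortion needed lies between $n/12$ and $2n+2$ if the intermediate mappings are harmonic. It is of order exactly $\sqrt n$ if they are arbitrary $C^1$ immersions. In three dimensions, the distortion needed by harmonic deformations can be made arbitrarily large on a suitable smooth topological ball.

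**Keywords:** harmonic mappings, bounded distortion, convexity, shape interpolation, lower bounds

## 1 Introduction

A convex description of a space of mappings supplies both an optimization method and a way to interpolate within the space. Levi and Weber [2016] found one for harmonic mappings with bounded distortion. Their construction prescribes derivatives and then integrates them. On a simply-connected planar domain the integration always succeeds. Each hole adds a closing condition, which is nonlinear in the new variables.

A small example shows what such a condition can do. The pairs $(z_1,z_2)\in\mathbb C^2$ with $1/s\le|z_i|\le s$ are parameterized by a convex set of logarithms. Now require that they close a triangle, $1+z_1+z_2=0$. For $s$ near 1 the triangle cannot be flattened, so the two equilateral solutions lie in different components. This failure is mild, since raising $s$ to the golden ratio reconnects them.

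One could hope that mappings behave similarly: some convex family would contain all the nearly isometric mappings of a given topological type, while its other members obey a looser, fixed bound. We show that no fixed bound suffices.

Our domain is a wheel whose hub is attached to its rim by $n$ short spokes. Putting a tiny curl in every spoke costs almost no distortion. Removing the curls requires a full turn of the hub relative to the rim, and we determine the price of that turn up to constant factors. It is $\Theta(n)$ for harmonic mappings and $\Theta(\sqrt n)$ for arbitrary immersions. On these examples, therefore, working in the harmonic subspace squares the necessary distortion. In three dimensions the spokes can be merged into one wall, which yields an obstruction for harmonic mappings on a topological ball.

## 2 Related Work

Chen and Weber [2015] reduced distortion bounds for planar harmonic mappings to boundary conditions. For simply-connected domains, Levi and Weber [2016] obtained an exact convex characterization, and Chien et al. [2016] gave interpolants whose distortion is bounded by that of the inputs. Hefetz et al. [2017] built a fast projection method on the spaces of Levi and Weber.

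Chen and Weber [2017] extended the harmonic subspace and the boundary conditions to multiply-connected domains. The closest work to ours is that of Shi and Chen [2022], who interpolate on such domains by projecting a blended metric onto the harmonic mappings. They show examples in which the distortion stays within that of the inputs. Our result implies that no continuous interpolation method can guarantee this for isometric distortion on all domains, even up to a constant factor. For volumes, Aharon et al. [2019] interpolate tetrahedral metrics with bounded distortion, and Liao et al. [2021] optimize over harmonic mappings. We know of no earlier unbounded lower bound in either setting.

Measuring the geometric cost of a homotopy is the theme of Gromov's quantitative topology; see [Manin 2019]. Our constructions use the curls of Whitney [1937], the approximation method of Hartogs and Rosenthal [1931], and Gromov's convex integration. The coefficient estimate in Lemma 7 is the Schwarz lemma argument that Hengartner and Schober [1987] used for univalent harmonic mappings of an exterior domain.

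## 3 Background

An *immersion* is a $C^1$ mapping $f:\Omega\subset\mathbb R^d\to\mathbb R^d$ with $\det Df>0$. The smallest and largest singular values of $Df$ are $\sigma_f$ and $\Sigma_f$. A *conformal* mapping is a holomorphic immersion. The letters $c,C$ denote positive constants that may change from line to line.

**Local inverses** [John 1968]. Suppose that $f$ is a local homeomorphism of the ball $B(x,s)$ and that, near each point,
$$|y-y'|\le|f(y)-f(y')|\le M|y-y'|.\tag{1}$$
Lifting rays gives a 1-Lipschitz branch of $f^{-1}$ on $B(f(x),s)$ that sends $f(x)$ to $x$. Consequently, (1) holds for all $y,y'\in B(x,s/M)$.

**Quasiconformal mappings** [Astala et al. 2009, Chapters 4–5]. Let $\mu$ be supported in a fixed disk, with $\|\mu\|_\infty<1$. There is a unique quasiconformal homeomorphism $\chi=z+O(1/z)$ of the plane with $\chi_{\bar z}=\mu\chi_z$. Both $\chi$ and $\chi^{-1}$ preserve null sets and depend continuously, locally uniformly, on $\mu\in L^\infty$. Every local $C^1$ solution of the same equation is a holomorphic function of $\chi$.

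The Cauchy transform $u(z)=\frac1\pi\int\frac{\psi(\zeta)}{z-\zeta}\,dA$ of a compactly supported $\psi\in L^2$ satisfies $u_{\bar z}=\psi$ and $\|u_z\|_2=\|\psi\|_2$.

**Convex integration** [Eliashberg and Mishachev 2002, Chapter 17]. Let $V\subset\mathbb C$ be open and connected, and let $Q$ be a rectangle with coordinates $(t,x)$. Let $b:Q\to\mathbb C$ and $v:Q\to V$ be smooth, with $\partial_xb\in\operatorname{conv}V$ everywhere and $\partial_xb=v$ near $\partial Q$. Then some smooth $\Gamma:Q\to\mathbb C$ equals $b$ near $\partial Q$ and has $\partial_x\Gamma\in V$ everywhere.

## 4 Distortion Barriers

**Definition 1.** The *distortion* of an immersion is $\operatorname{dis}(f)=\sup_\Omega\Sigma_f/\inf_\Omega\sigma_f$.

**Definition 2.** A *morph* is a family of immersions $F_t$, $t\in[0,1]$, with $F_t(x)$ and $DF_t(x)$ continuous in $(t,x)$. Its *cost* is $\sup_t\operatorname{dis}(F_t)$. The *barrier* $\beta(f,g)$ is the infimum of the costs of morphs from $f$ to $g$. The *harmonic barrier* $\beta_h(f,g)$ is the infimum over morphs consisting of harmonic mappings.

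In the setting of [Levi and Weber 2016], rescaling and following a segment in the convex space gives $\beta_h(f,g)=\max(\operatorname{dis}f,\operatorname{dis}g)$. Our main results show how far this can fail elsewhere.

**Theorem 3 (Holes).** *There is an absolute constant $C$ with the following property. For all integers $n\ge5$, $m\ge1$ and every $\varepsilon>0$, there are a bounded smooth planar domain with $n$ holes and conformal mappings $f_0=\mathrm{id},f_1,\dots,f_m$ of it, each of distortion at most $1+\varepsilon$, such that for $i\ne j$*
$$\frac n{12}\le\beta_h(f_i,f_j)\le2n+2,\qquad \frac{\sqrt n}{14}\le\beta(f_i,f_j)\le C\sqrt n .$$
*The bound $2n+2$ is achieved by a morph of conformal mappings.*

**Theorem 4 (Volumes).** *For every $M>1$ and $\varepsilon>0$ there are a smooth domain in $\mathbb R^3$, whose closure is diffeomorphic to a closed ball, and a harmonic immersion $f$ of it with*
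$$\operatorname{dis}(f)\le1+\varepsilon,\qquad M\le\beta_h(\mathrm{id},f)<\infty .$$
*There is also such an example with closure diffeomorphic to $S^2\times[0,1]$ for which $\beta(\mathrm{id},f)\ge M$.*

All these barriers are finite, so they do not come from turning numbers or any other invariant of regular homotopy.

Let $\mathcal{BD}$ be the space of harmonic immersions with $\sigma\le\sigma_f\le\Sigma_f\le\Sigma$ and, in the plane, $|f_{\bar z}|\le k|f_z|$. We give it the topology of locally uniform convergence.

**Corollary 5.** *Let $0\le k<1$, $0<\sigma<\Sigma$, $\varepsilon>0$ and $n>12\Sigma/\sigma$. On some smooth planar domain with $n$ holes, and on some smooth topological ball in $\mathbb R^3$, the space $\mathcal{BD}$ contains two mappings of distortion at most $1+\varepsilon$ that are joined by a harmonic morph, but by no path in $\mathcal{BD}$. No continuous image of a convex set in $\mathcal{BD}$ contains both, and no continuous projection of the harmonic mappings into $\mathcal{BD}$ fixes both.*

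*Proof.* Decrease $\varepsilon$ so that $1+\varepsilon\le\Sigma/\sigma$, take $M>\Sigma/\sigma$, and rescale the mappings of the theorems into $\mathcal{BD}$. Rescaling does not change barriers. A path in $\mathcal{BD}$ is a harmonic morph of cost at most $\Sigma/\sigma$, so none exists. In either of the last two assertions, the image of a segment would be such a path. ∎

For the default bounds $\sigma=0.2$, $\Sigma=5$ of [Levi and Weber 2016], 301 holes suffice.

## 5 The Wheel

Put $\delta=1/n$ and $\rho=1+\delta$. The *hub* and the *rim* are
$$A=\{|z|\le1\},\qquad B=\{\rho\le|z|\le R\},$$
where $R=R(n)\ge9$ is supplied by Lemma 8. The *wheel* $W$ is the union of $A$, $B$ and the spokes $\omega[1,\rho]$, $\omega^n=1$. Our domain $\Omega$ is a sufficiently thin smooth neighborhood of $W$ with $n$ holes. It is chosen last, after finitely many compact families of mappings have been defined near $W$. Strict bounds on their derivatives along $W$ then persist on $\Omega$.

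### 5.1 Turning the Hub

**Lemma 6.** *Fix an integer $m\ge1$ and $0<\kappa\le1/4$. For all $0<a<b$ there is a smooth family of curves $\gamma_t:\mathbb R\to\mathbb C$, $t\in[0,m]$, such that:*

1. *$\gamma_0(x)=x$. Also, $\gamma_t(x)=e^{2\pi it}x$ near $(-\infty,a]$ and $\gamma_t(x)=x$ near $[b,\infty)$, on neighborhoods independent of $t$.*
2. *$e^{-\kappa}\le|\gamma_t'|\le e^\kappa\frac{b+a}{b-a}$ and $|(\arg\gamma_t')'|\le\frac{C_0}{b-a}$, where $C_0$ depends only on $m$ and $\kappa$.*
3. *For integers $j$, we have $|\gamma_j'|\le e^\kappa$ and $|\gamma_j(x)-x|\le3(b-a)$, and $\arg\gamma_j'$ changes by $-2\pi j$ along $[a,b]$.*

*Proof.* For small $\alpha>0$, take smooth $p,q:\mathbb R\to[0,1]$ as follows. The function $p$ is 1 on $(-\infty,\alpha/2]$ and 0 on $[\alpha,\infty)$. The function $q$ is 1 on $[\alpha,1-\alpha]$ and is supported in $[\alpha/2,1-\alpha/2]$. With $s=(x-a)/(b-a)$, set
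$$\gamma_t(a)=e^{2\pi it}a,\qquad\gamma_t'(x)=\exp\big(2\pi it\,p(s)+\lambda q(s)\big).$$
The requirement $\gamma_t(b)=b$ reads
$$J_t(\lambda):=\int_0^1e^{2\pi itp+\lambda q}\,ds=d_t,\qquad d_t:=\frac{b-ae^{2\pi it}}{b-a}.$$
Here $\operatorname{Re}d_t\ge1$. On the disk $|\lambda-\operatorname{Log}d_t|\le\kappa$ we have $|J_t(\lambda)-e^\lambda|\le4\alpha e^\kappa|d_t|$. Choose $\alpha$ so that $4\alpha e^\kappa<\min_{|w|=\kappa}|e^w-1|$. By Rouché's theorem, $J_t=d_t$ has exactly one solution $\lambda_t$ in this disk. It is simple, hence smooth in $t$, and $\lambda_0=0$. The assertions follow from $|\gamma_t'|=e^{q\operatorname{Re}\lambda_t}$, $|\operatorname{Im}\lambda_t|\le\pi/2+\kappa$ and $d_j=1$. ∎

Apply the lemma to $[1,\rho]$. Define $\varphi_t(z)=e^{2\pi it}z$ near $A$, $\varphi_t(z)=z$ near $B$, and
$$\varphi_t\big(\omega(x+iy)\big)=\omega\big(\gamma_t(x)+iy\gamma_t'(x)\big)\tag{2}$$
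near each spoke. The definitions agree on overlaps. On a spoke, $D\varphi_t$ is multiplication by $\gamma_t'$, and near it $|(\varphi_t)_{\bar z}|=|y\gamma_t''|/2$.

We now make $\varphi_t$ holomorphic. Let $\psi_t$ equal $(\varphi_t)_{\bar z}$ on the union $U_w$ of the rectangles $\omega([1,\rho]\times[-w,w])$, and 0 elsewhere. Let $v_t$ be its Cauchy transform. For small $w$, the mapping $\hat\varphi_t=\varphi_t-v_t$ is holomorphic on a neighborhood of $W$ independent of $t$, and $\hat\varphi_0=\mathrm{id}$.

For $z\in W$ we have $|\psi_t(\zeta)|\le C|\zeta-z|$, with $C$ independent of $t$ and $w$. Hence on $W$
$$(v_t)_{\bar z}=0,\qquad|v_t|\le C\operatorname{area}(U_w),\qquad|(v_t)_z|\le C\int_{U_w}\frac{dA(\zeta)}{|\zeta-z|}.$$
These bounds tend to zero uniformly as $w\to0$.

Set $f_j=\hat\varphi_j$. Since $(\rho+1)/(\rho-1)=2n+1$, we can choose $\kappa$, then $w$, then $\Omega$ so that:

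- $\operatorname{dis}(\hat\varphi_t)\le2n+2$ for all $t\in[0,m]$;
- the segment from $f_j$ to $\varphi_j$ consists of immersions of distortion at most $1+\varepsilon$.

This proves the upper bound for $\beta_h$. The mappings on these segments are holomorphic near $A\cup B$.

### 5.2 Every Morph Turns the Hub

Let $M$ be $n/12$ or $\sqrt n/14$. A lower bound $M\le1$ is trivial. Otherwise we may assume that $\varepsilon$ was chosen with $1+\varepsilon\le M$.

Suppose a morph of cost at most $M$ joins $f_i$ to $f_j$. Adding the segments above gives a morph $F_t$ from $\varphi_i$ to $\varphi_j$ of cost at most $M$. Divide $F_t$ by $\min_{A\cup B}\sigma_{F_t}$, which is continuous in $t$ and equals 1 at both ends. Then $\Sigma_{F_t}\le M$ on $\Omega$, and each $F=F_t$ satisfies
$$1\le\sigma_F\le\Sigma_F\le M\ \text{ on }A\cup B,\qquad|F(\rho\zeta)-F(\zeta)|\le8M\delta\ \text{ for }|\zeta|=1.\tag{3}$$
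The last inequality holds because the path from $\zeta$ to $\rho\zeta$ through the nearest spoke has length at most $(\pi+1+\pi\rho)\delta\le8\delta$.

Both $F_0$ and $F_1$ are the identity on $A\cup B$. For $z\in A\cup B$, the path $t\mapsto DF_t(z)$ is therefore a loop in $GL^+(2)$. Its class is the winding number of its first column, and takes one value $w_A$ on $A$ and one value $w_B$ on $B$. Since $DF_t(x)$ is defined on the whole rectangle $[0,1]\times[1,\rho]$, Lemma 6 gives
$$w_A-w_B=j-i.\tag{4}$$
To prove either lower bound, it suffices to show that $w_A=w_B$.

## 6 Locking the Hub

### 6.1 Harmonic Morphs

For a mapping defined on the circle of radius $r$, its best linear fit is
$$E_r(F)=\frac1{\pi r}\int_0^{2\pi}F(r\zeta)\,\zeta^{T}d\theta,\qquad\zeta=(\cos\theta,\sin\theta)^T.$$
The operator $E_r$ fixes linear mappings. If $F$ is harmonic on the disk of radius $r$, then $E_r(F)=DF(0)$.

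**Lemma 7.** *Let $F$ be continuous on $|z|\ge\rho$ and a harmonic immersion on $|z|>\rho$, with bounded derivative. If $L=DF(\infty)$ has positive determinant, then $\operatorname{tr}(L^{-1}E_\rho(F))\ge0$.*

*Proof.* The limit $L$ exists because $F_z$ and $\overline{F_{\bar z}}$ are bounded and holomorphic. By rescaling and replacing $F$ with $L^{-1}F$, assume $\rho=1$ and $L=I$. Then
$$F_z=1+\frac az+\cdots,\qquad\overline{F_{\bar z}}=\frac{\bar a}z+\frac b{z^2}+\cdots,$$
where the residues are conjugate because $F$ is single-valued. The function $\nu=\overline{F_{\bar z}}/F_z$ is holomorphic, has modulus below 1, and vanishes at infinity. By the Schwarz lemma,
$$z\nu(z)=\bar a+\frac{b-|a|^2}z+\cdots$$
has modulus at most 1. The Schwarz–Pick inequality gives $\big|b-|a|^2\big|\le1-|a|^2$, so $|b|\le1$.

The Fourier coefficient of $e^{i\theta}$ in $F(re^{i\theta})$ is $r-\bar b/r$. Letting $r\to1$ gives $\operatorname{tr}E_1(F)=2\operatorname{Re}(1-\bar b)\ge0$. ∎

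This inequality leaves no margin for the gap between hub and rim. We obtain one by applying it to linear perturbations of $F$.

**Lemma 8.** *For each $n\ge5$ there is $R\ge9$ with the following property. If a harmonic immersion $F$ near $A\cup B$ satisfies (3) with $M=n/12$, then the segment from $DF(0)$ to $DF(\sqrt R)$ lies in $GL^+(2)$.*

*Proof.* First let $R=\infty$, with $L=DF(\infty)$ in place of $DF(\sqrt R)$. In this case we need $F$ only to be continuous on $A\cup B$, with harmonicity and the derivative bounds in the interior.

Write $E=E_\rho(F)$ and $E'=DF(0)=E_1(F)$. Since $\int_0^{2\pi}|\cos\theta|\,d\theta=4$, condition (3) gives $\|\rho E-E'\|\le\frac{32}\pi M\delta$ in operator norm. Therefore
$$\|E-E'\|\le\Big(\frac{32}\pi+1\Big)M\delta<1.$$
Fix $s\in[0,1]$ and put
$$\Lambda=s(E'-E),\qquad X=L+\Lambda,\qquad Y=E+\Lambda.$$
The matrices $L$ and $E'$ have positive determinants and singular values at least 1. The matrices $X$ and $Y$ are at distance less than 1 from them, respectively, so $\det X,\det Y>0$. For the same reason, $F+\Lambda$ is a harmonic immersion on $|z|>\rho$. Lemma 7 applied to it gives $\operatorname{tr}(X^{-1}Y)\ge0$. Finally, $(1-s)L+sE'=(1-s)X+sY$, whose determinant is
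$$(1-s)^2\det X+s^2\det Y+s(1-s)\det X\,\operatorname{tr}(X^{-1}Y)>0.$$

Now suppose the lemma fails for mappings $F^\ell$ with radii $R_\ell\to\infty$, normalized by $F^\ell(0)=0$. A subsequence converges uniformly on compact subsets of $A\cup\{|z|\ge\rho\}$ to a mapping $F$ of the kind just treated.

By Cauchy's estimates, the values of $F^\ell_z$ and $\overline{F^\ell_{\bar z}}$ at $\sqrt{R_\ell}$ differ from their constant Laurent coefficients by $O(M/\sqrt{R_\ell})$. These coefficients are means over $|z|=2$, so they converge to those of $F$. Thus $DF^\ell(\sqrt{R_\ell})\to DF(\infty)$, and also $DF^\ell(0)\to DF(0)$. The limiting segment is compact in the open set $GL^+(2)$, a contradiction. ∎

For a harmonic morph of cost at most $n/12$, linear interpolation is thus a homotopy between the loops $DF_t(0)$ and $DF_t(\sqrt R)$. Hence $w_A=w_B$, and (4) proves $\beta_h(f_i,f_j)\ge n/12$ for $i\ne j$.

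### 6.2 Arbitrary Morphs

For general immersions we change coordinates to make the mapping holomorphic, and then repair it across the gap. The size of the repair is controlled by a conformally invariant integral, so the coordinate change introduces no loss.

**Lemma 9.** *If the morph $F_t$ satisfies (3) with $M=\sqrt n/14$, and $F_0=F_1=\mathrm{id}$ on $A\cup B$, then $w_A=w_B$.*

*Proof.* Work in the disk $D=\{|z|<3\}$, and suppress $t$ for now. Extend $F|_{A\cup B}$ across the gap $G=\{1<|z|<\rho\}$ by linear interpolation along radii, obtaining a Lipschitz mapping $\tilde F$. On $G$ its radial derivative is at most $8M$ and its unit tangential derivative is at most $M$. Hence $|\tilde F_{\bar z}|\le\frac92M$ there. Also $\operatorname{area}(G)\le\frac94\pi\delta$.

Let $\mu=F_{\bar z}/F_z$ on $D\setminus G$ and $\mu=0$ elsewhere, and take $\chi$ as in Section 3. The function $g=\tilde F\circ\chi^{-1}$ belongs to $W^{1,2}_{\rm loc}(\chi(D))$ and is holomorphic off $\chi(\overline G)$. Let $u$ be the Cauchy transform of $g_{\bar z}$. By Weyl's lemma, $H=g-u$ is holomorphic on $\chi(D)$. Since $\chi$ is conformal on $G$,
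$$\|u_z\|_2^2=\|g_{\bar z}\|_2^2=\int_G|\tilde F_{\bar z}|^2\,dA\le\Big(\frac{27}4\Big)^2\pi M^2\delta.$$

Let $z=0$ or $|z|=2$. By (3), $F$ has an inverse branch $\iota:B(F(z),\frac12)\to B(z,\frac12)$. Then $\chi\circ\iota$ is a univalent holomorphic branch of $g^{-1}$. The mean value inequality for $(u\circ\chi\circ\iota)'$, followed by a change of variables, gives
$$\frac\pi4\Big|\frac{u'}{g'}(\chi(z))\Big|^2\le\|u_z\|_2^2.$$
Thus $|u'/g'|\le\frac{27}2M\sqrt\delta<1$ at $\chi(z)$, and
$$\operatorname{Re}\frac{H'}{g'}(\chi(z))>0\qquad\text{for }z=0\text{ and }|z|=2.\tag{5}$$

Now let $t$ vary. The functions $\chi_t$ and $g_t$ depend continuously on $t$. So does $H_t$ on $\chi_t(\{|z|<5/2\})$: it is the Cauchy integral of $g_t$ along a contour in $\chi_t(\{5/2<|z|<3\})$, which can be kept fixed locally in $t$. At $t=0,1$ all three functions are the identity.

By (5), $H_t'$ never vanishes on the Jordan curve $\chi_t(\{|z|=2\})$. By the argument principle and continuity from $t=0$, it never vanishes inside. The loops $t\mapsto H_t'(\chi_t(z))$ for $z=0$ and $z=2$ therefore have equal winding numbers. By (5), so do the two loops $g_t'(\chi_t(z))$.

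For $z\in\{0,2\}$ and small $s>0$, write
$$\frac{F_t(z+s)-F_t(z)}s=\frac{g_t(\chi_t(z+s))-g_t(\chi_t(z))}{\chi_t(z+s)-\chi_t(z)}\cdot\frac{\chi_t(z+s)-\chi_t(z)}s .$$
As $s\to0$, the left side tends to $\partial_xF_t(z)$ and the first factor tends to $g_t'(\chi_t(z))$, uniformly in $t$. The second factor is a nonvanishing loop for every $z\in\mathbb C$, so its winding number is independent of $z$. Hence $w_A=w_B$. ∎

With (4), this gives $\beta(f_i,f_j)\ge\sqrt n/14$. The matching upper bound is proved in Appendix A.

**Lemma 10.** *On a sufficiently thin neighborhood of $W$, a morph of cost at most $C\sqrt n$ joins $\varphi_j$ to $\varphi_{j+1}$ for each $0\le j<m$, where $C$ is absolute.*

Concatenating these morphs with the segments of Section 5.1 completes the proof of Theorem 3.

## 7 Volumes

Let $0<\delta<\eta$ be small and put $\rho=1+\delta$. Let $A\subset\mathbb R^3$ be the closed unit ball. Let $B$ be either the *full shell* $\{\rho\le|x|\le3\}$ or the *drilled shell*, obtained by deleting the points whose angle with $e_3$ is less than $\delta$.

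Take a smooth embedded arc $T\subset S^2$ that passes through $e_1$, comes within $\eta$ of every point of $S^2$, and stays at angle more than $2\delta$ from $e_3$. The *wall* is $[1,\rho]\,T$, and $W$ is its union with $A\cup B$.

The set $W$ has arbitrarily thin smooth neighborhoods of the types in Theorem 4. Indeed, the complement in $S^2$ of a thin neighborhood of $T$ is a disk. Remove the radial product of this disk and an interval slightly shorter than $[1,\rho]$ from a ball of radius slightly above 3. After rounding corners, this leaves a copy of $S^2\times[0,1]$. In the drilled case, also remove a narrow radial channel from the cavity to the outside. This leaves a ball.

The following lemma is proved in Appendix B.

**Lemma 11.** *For every $M>1$ there is $\eta>0$ such that the following holds for all $T$ and $\delta$ as above. Let $F_t$ be a morph near $W$ with $F_0=F_1=\mathrm{id}$ on $A\cup B$, with $\sigma_{F_t}\ge1$ on $A\cup B$, and with $\Sigma_{F_t}\le M$ on $W$. In the drilled case, assume also that $F_t$ is harmonic in the interior of $B$. Then the loops $DF_t(0)$ and $DF_t(2e_1)$ are homotopic in $GL^+(3)$.*

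*Proof of Theorem 4.* Assume $1+\varepsilon\le M$. Fix $\eta$ by Lemma 11, and then fix $T$ avoiding $e_3$. Let $\tau(s)$ parameterize a slight extension of $T$ by arclength. Put $\mathbf n=\tau\times\tau'$, so that $\mathbf n'=-\kappa_g\tau'$, where $\kappa_g$ is the geodesic curvature.

Let $\gamma=\gamma_1$ be the curve of Lemma 6 for $[1,\rho]$. Define $\varphi=\mathrm{id}$ near $A\cup B$, and near the wall set
$$\varphi\big(u\tau(s)+y\mathbf n(s)\big)=(\operatorname{Re}\zeta)\,\tau(s)+(\operatorname{Im}\zeta)\,\mathbf n(s),\qquad\zeta=\gamma(u)+iy\gamma'(u).$$
On the wall, $D\varphi$ acts on the plane of $\tau,\mathbf n$ as multiplication by $\gamma'(u)$. It multiplies $\tau'$ by $(\operatorname{Re}\gamma-\kappa_g\operatorname{Im}\gamma)/u$, which tends to 1 as $\delta\to0$. For small $\kappa$ and $\delta$, the distortion of $\varphi$ on $W$ is therefore below $1+\varepsilon$. Along $[1,\rho]e_1$ the differential makes one full turn, which is the nontrivial class of $\pi_1(GL^+(3))=\mathbb Z/2$.

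There is a smooth morph $\varphi_t$ near $W$ from the identity to $\varphi$ that fixes a neighborhood of $B$ and rigidly turns a neighborhood of $A$ once. Indeed, the two full turns cancel in $\mathbb Z/2$, so the prescribed differentials extend to a $GL^+(3)$-valued field on $[0,1]\times\text{wall}$. The wall has positive codimension, so the relative parametric Smale–Hirsch theorem [Eliashberg and Mishachev 2002] gives immersions near it with the prescribed values near $A\cup B$ and at $t=0,1$.

Subtract from $\varphi_t$ the Newtonian potential whose Laplacian is $\mathbf 1_U\Delta\varphi_t$, where $U$ is a thin neighborhood of the wall. The result $\hat\varphi_t$ is harmonic near $W$, and $\hat\varphi_0=\mathrm{id}$. The Newtonian kernel and its gradient are locally integrable, so the correction tends to zero in $C^1$, uniformly in $t$, as $U$ shrinks.

Put $f=\hat\varphi_1$ and let $\Omega$ be a thin neighborhood of $W$ as above. Then $\beta_h(\mathrm{id},f)<\infty$, and the segment from $f$ to $\varphi$ consists of immersions of distortion at most $1+\varepsilon$.

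Suppose a morph of cost at most $M$, harmonic in the drilled case, joins the identity to $f$. Append this segment and rescale as in Section 5.2. Lemma 11 says that the loops at $0$ and $2e_1$ are homotopic. But the differential is defined on the whole rectangle $[0,1]\times[0,2]e_1$, so these loops differ by the full turn of $D\varphi$. This is a contradiction. ∎

## 8 Summary and Discussion

Neither planarity nor simple connectivity can be dropped from the convex characterization of Levi and Weber. In both cases the failure survives any fixed loosening of the bounds, and it already occurs between nearly isometric mappings.

**Limitations.** Our domains have very thin parts, and the curled mappings are locally but not globally injective. The upper bounds in Theorem 3 concern these examples only. We do not prove that they hold on every domain with $n$ holes. The radius in Lemma 8 and the density in Lemma 11 come from compactness arguments and are not explicit.

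**Future work.** The main remaining question is whether loosening $\Sigma/\sigma$ by a factor $O(n)$ always suffices to join regularly homotopic harmonic mappings of a domain with $n$ holes. Theorem 3 shows that no smaller order is possible.

## A Turning with Distortion $O(\sqrt n)$ – Proof of Lemma 10

The idea is to reshape the hub and rim into interlocking combs with about $\sqrt n$ teeth each, and to stretch the teeth as the hub turns. All constants here are absolute. We may assume $n$ is large, since $\varphi_t$ handles bounded $n$.

Put $N=\lceil\sqrt n\rceil$ and $h=K/N$. Here $K=\max(1,4\pi C_0)$, with $C_0$ from Lemma 6 for $m=1$ and $\kappa=1/4$.

**Hub and rim.** We first build a loop $P_t$ of immersions near $A\cup B$, based at the identity, with $w_A=1$, $w_B=0$ and
$$c\le\sigma_{P_t}\le\Sigma_{P_t}\le CN,\qquad|P_t(\rho\zeta)-P_t(\zeta)|\le C/N\quad(|\zeta|=1).\tag{6}$$

*Phase 1: form the teeth.* Let $\xi$ be a smooth cutoff equal to 1 on $[-1,1]$, supported in $[-6,6]$, with $|\xi'|\le1/4$. For $s\in[0,1]$ put
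$$Z_s(re^{i\theta})=\Big(r+2sh\,\xi\big(\tfrac{r-1}h\big)\sin N\theta\Big)e^{i\theta}.$$
These diffeomorphisms have singular values between absolute constants, so they satisfy (6). Since $\delta\le h$,
$$Z_1(A)=\{r\le1+2h\sin N\theta\},\qquad Z_1(B)=\{\rho+2h\sin N\theta\le r\le R\}.$$
The *teeth* are the components of $Z_1(A)\cap\{r>1-2h\}$ and of $Z_1(B)\cap\{r<\rho+2h\}$. Each lies in a sector of half-angle $\pi/N$ about a unit direction $\omega$. Its points $re^{i\theta}=\omega(x+iy)$ satisfy $|y|\le2\pi/N$ and $0\le r-x\le\pi^2/N^2$.

*Phase 2: turn.* Let $\gamma_t$ now be the curves of Lemma 6 for $[1-h,1+h]$, $m=1$, $\kappa=1/4$. On each tooth define
$$\Psi_t\big(\omega(x+iy)\big)=\omega\Big(\gamma_t(x)+iy\frac{\gamma_t'(x)}{|\gamma_t'(x)|}\Big).$$
This equals $e^{2\pi it}z$ for $r<1-h$ and $z$ for $r>1+3h/2$. It therefore extends by these two formulas to a neighborhood of $Z_1(A\cup B)$.

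On a tooth, the differential has positively oriented orthogonal columns of lengths $|\gamma_t'|-y(\arg\gamma_t')'$ and 1. Indeed, $|y(\arg\gamma_t')'|\le\pi C_0/K\le1/4$, so the first quantity lies in $[1/2,CN]$.

The bounds on $y$, $r-x$ and $|\omega-e^{i\theta}|$, together with $|\gamma_t'|\le CN$ and $|\gamma_t|\le C$ on the teeth, give
$$|\Psi_t(re^{i\theta})-e^{i\theta}\gamma_t(r)|\le C/N.$$
Off the teeth this difference is zero. The points $Z_1(\zeta)$ and $Z_1(\rho\zeta)$ lie on one ray at distance $\delta\le4/N^2$. Hence $\Psi_t\circ Z_1$ satisfies (6).

*Phase 3: shed the curls.* The mapping $S=\Psi_1\circ Z_1$ has singular values between absolute constants and moves points by at most $C/N$. It is the identity where $\big||z|-1\big|\ge6h$, and we extend it by the identity beyond the rim. Use $S(\lambda z)/\lambda$, where $\lambda$ runs from 1 to $1-7h$ on $A$ and from 1 to $1+7h$ on $B$. These mappings still move points by at most $C/N$, so they satisfy (6), and they end at the identity.

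Over the three phases the differential at 0 turns once and the differential at 2 is constant. We reparameterize time so that the resulting loop $P_t$ is smooth and stationary near $t=0,1$.

**Spokes.** Consider one spoke, in coordinates where it is $[1,\rho]$, and let $Q=[0,1]\times[1,\rho]$. For $(t,x)$ near $\partial Q$ and small $y$, prescribe the mapping at $x+iy$ to be $P_t$ near $x=1,\rho$, to be $\varphi_j$ near $t=0$, and to be $\varphi_{j+1}$ near $t=1$. These agree near the corners. Call the prescribed mapping $P$.

By (6) and $1/N\le N\delta$, there are $c<1$ and $\Lambda=CN\ge1$ such that its singular values on $y=0$ lie in $[c,\Lambda]$ and $|P_t(\rho)-P_t(1)|\le\Lambda\delta$.

Let $V=\{c/2<|v|<2\Lambda\}$. The winding number of $\partial_xP$ around $\partial Q$ is $-j+0+(j+1)-1=0$, so $\partial_xP$ extends to $v:Q\to V$. Also, $P|_{y=0}$ extends from a neighborhood of $\partial Q$ to $b:Q\to\mathbb C$ with $|\partial_xb|<2\Lambda$. Locally in $t$ one can use the chord with smoothed ends, and a partition of unity in $t$ preserves this convex condition. Convex integration now gives $\Gamma$, equal to $P$ near $\partial Q$, with $p=|\partial_x\Gamma|\in(c/2,2\Lambda)$.

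Thicken $\Gamma$ to the mapping
$$\Gamma+y\,(q+ir)\,\partial_x\Gamma/p,$$
where $q,r$ are real functions on $Q$. At $y=0$ its differential is a rotation times $\left(\begin{smallmatrix}p&q\\0&r\end{smallmatrix}\right)$. Near $\partial Q$, the values of $q,r$ that reproduce $DP$ satisfy
$$c\le r\le\Lambda,\qquad|q|\le\min(\Lambda,\,pr/c).$$
For each $p$, these inequalities define a convex set containing $(q,r)=(0,1)$. A cutoff therefore extends $q,r$ over $Q$ subject to them. The entries of the triangular matrix are then at most $2\Lambda$ in modulus, and those of its inverse at most $2/c$. Its singular values lie in $[c/4,4\Lambda]$.

Near $\partial Q$, the thickened mapping and $P$ have the same values and differentials on $y=0$. Blending them by a cutoff in $(t,x)$ does not change these. Doing so on every spoke gives a morph from $\varphi_j$ to $\varphi_{j+1}$ whose cost on a thin neighborhood of $W$ is at most $32\Lambda/c\le C\sqrt n$. ∎

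## B Locking in Three Dimensions – Proof of Lemma 11

Translate so that $F_t(0)=0$. Let $D$ be the closed ball of radius 3, and use the uniform distance between continuous mappings $D\to\mathbb R^3$. Call a mapping *regular* at a point if, near that point, it is an orientation-preserving embedding satisfying (1).

Let $\mathcal X$ consist of the mappings regular at all interior points off the unit sphere, and $\mathcal X_0$ of those regular at all interior points. Put $r=1/(3M)$. By Section 3, members of $\mathcal X_0$ satisfy (1) on $\overline B(x,r)$ whenever $|x|\le2$.

**Step 1.** *If $\Phi\in\mathcal X$ is at distance less than $r/2$ from $\Phi_0\in\mathcal X_0$, then $\Phi\in\mathcal X_0$.*

A segment meets the unit sphere at most twice, so $\Phi$ is $M$-Lipschitz. Almost everywhere it has positive Jacobian and singular values in $[1,M]$. It is thus nonconstant and quasiregular. By Reshetnyak's theorem [Rickman 1993], it is open and discrete, with positive local index everywhere.

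Let $|x|=1$. By linear homotopy to $\Phi_0$, the degree of $\Phi$ on $B(x,r)$ is 1 over every point of $B(\Phi_0(x),r/2)$. Each such point therefore has exactly one preimage in $B(x,r)$. Since $\Phi(x)$ lies in that ball, $\Phi$ is a quasiconformal homeomorphism near $x$. Its inverse is in $W^{1,3}_{\rm loc}$ with derivative of norm at most 1 almost everywhere, so it is locally 1-Lipschitz. Hence $\Phi$ is regular at $x$.

**Step 2.** *Extension across the gap.*

Any two points $x,y\in A\cup B$ are joined in $W$ by a path of length at most $C(|x-y|+\eta)$, with $C$ absolute. Choose a partition of unity $\{\psi_i\}$ on $D$ with supports of diameter at most $\eta$, and points $p_i\in A\cup B$ within $C\eta$ of these supports. Put $\tilde F_t=\sum_i\psi_iF_t(p_i)$. This depends continuously on $t$, and
$$|\tilde F_t(x)-F_t(y)|\le CM(|x-y|+\eta)\qquad(x\in D,\ y\in A\cup B).\tag{7}$$

We claim that if $\eta$ is small in terms of $M$ alone, every $\tilde F_t$ is at distance less than $r/10$ from $\mathcal X$. Otherwise take counterexamples with $\eta\to0$, all with the same type of shell. By (7) and the Arzelà–Ascoli argument, a subsequence of the extensions converges uniformly to a Lipschitz mapping $\Phi$.

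Consider an interior point off the unit sphere and, in the drilled case, off the segment $[1,3]e_3$. A fixed ball around it eventually lies in $A\cup B$. By Section 3, (1) holds on a fixed smaller ball. Both (1) and the degree pass to the limit, so $\Phi$ is regular there.

In the drilled case, $\Phi$ is continuous on $\{1<|x|<3\}$ and harmonic off a segment. A segment is polar in $\mathbb R^3$, hence removable for bounded harmonic functions. So $D\Phi$ is continuous across the segment, where it again has positive determinant and singular values in $[1,M]$. Thus $\Phi\in\mathcal X$ in both cases, a contradiction.

**Step 3.** *Comparison of the loops.*

Decrease $\eta$ so that $|\tilde F_t-F_t|<r/10$ on $A\cup B$, and so that $\tilde F_0,\tilde F_1$ are at distance less than $r/10$ from the identity. The function $d(t)=\operatorname{dist}(\tilde F_t,\mathcal X_0)$ is continuous, with $d(0)<r/10$. By Steps 1 and 2, $d(t)<3r/10$ implies $d(t)<r/10$. Hence $d(t)<r/10$ for all $t$, and
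$$|\tilde F_t(x+rv)-\tilde F_t(x)|\ge4r/5\qquad(|x|\le2,\ v\in S^2).$$
Normalizing this difference gives a continuous family of maps $S^2\to S^2$ over the rectangle $(t,x)\in[0,1]\times[0,2]e_1$. Its boundary loop is null-homotopic.

On the sides $x=0$ and $x=2e_1$, deform $\tilde F_t$ linearly to $F_t$. On the sides $t=0,1$, deform it linearly to the identity. These deformations agree at the corners, and the differences stay nonzero. Now shrink $r$ to zero, which is possible because $F_t$ is injective on $\overline B(0,r)$ and on $\overline B(2e_1,r)$. The boundary loop becomes the loop of maps $v\mapsto Lv/|Lv|$, where $L$ traverses $DF_t(0)$ and then $DF_t(2e_1)$ backwards.

The rank-three vector bundle over $S^2$ with clutching loop $L$ therefore has a fiber-homotopically trivial sphere bundle. Stiefel–Whitney classes are fiber-homotopy invariants, by their description through the Thom class and Steenrod squares [Milnor and Stasheff 1974], so $w_2=0$. The nontrivial class in $\pi_1(GL^+(3))$ gives $w_2\ne0$. Hence $L$ is null-homotopic, and the two loops are homotopic. ∎
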